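# A Short Convergence Proof for the Greedy Block Coordinate Descent (GBCD) Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thoppe, Borkar and Garg showed that each GBCD step on a positive definite quadratic multiplies the squared error by at most $1-\lambda/m$. Here $m$ is the number of blocks and $\lambda$ is the least eigenvalue of the Hessian relative to its block diagonal. We prove this theorem, with the same constant, by a single chain of two inequalities. The chain compares $m$ damped one-block moves with one move straight to the optimum. The linear terms on the two sides coincide, so the gradient never has to be estimated. The same chain gives the same rate under blockwise convex constraints.

## 1. Introduction

Block coordinate descent solves a large quadratic program by revising one group of variables at a time. The GBCD method of Thoppe et al. (2014) always revises the group that lowers the objective most. Their main result, Theorem 1 of that paper, says that the method converges linearly at an explicit rate. Our aim is to reach this rate as directly as possible.

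### 1.1. Preliminaries

Let $P\in\mathbb R^{n\times n}$ be symmetric positive definite, $q\in\mathbb R^n$ and $r\in\mathbb R$. The function
$$
f(x)=\tfrac12x^tPx-x^tq+r
$$
is minimized at $x_{\rm opt}=P^{-1}q$. With $\|u\|_P^2:=u^tPu$, it satisfies
$$
f(x)-f(x_{\rm opt})=\tfrac12\|x-x_{\rm opt}\|_P^2. \tag{1}
$$

Fix a partition $\Pi=\{\pi_1,\dots,\pi_m\}$ of $\{1,\dots,n\}$ into nonempty blocks. For $v\in\mathbb R^n$, let $v^{(i)}\in\mathbb R^n$ agree with $v$ on $\pi_i$ and vanish elsewhere. Let $B$ be the matrix that agrees with $P$ on the diagonal blocks $P_{\pi_i\pi_i}$ and vanishes elsewhere. Then
$$
\sum_{i=1}^m v^{(i)}=v,\qquad \sum_{i=1}^m\|v^{(i)}\|_P^2=v^tBv. \tag{2}
$$
In particular, $B$ is positive definite.

Listing the coordinates block by block turns $P$ and $B$ into the matrices that Thoppe et al. call $P_\Pi$ and $B_\Pi$. Reordering coordinates preserves eigenvalues, so the constant in their theorem is
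$$
\lambda:=\lambda_{\min}(P_\Pi B_\Pi^{-1})=\lambda_{\min}(PB^{-1}).
$$

### 1.2. Contributions and Outline

The contribution is the short proof in Section 4; the rate itself is known. Section 2 reviews the earlier proofs and says what we borrow from them. Section 3 recalls the method. Section 5 shows that the constant is sharp and that the proof is unaffected by blockwise constraints. Section 6 concludes. The only outside result used is the spectral theorem for symmetric matrices.

## 2. Survey of Existing Proofs

The arguments known to us fall into two groups.

### 2.1. Proofs via the Residual

These proofs express the gain from each block through the residual $g=Px-q$ and bound the largest gain below by the average. They then show that a large error forces a large residual:
$$
g^tB^{-1}g\ \ge\ \lambda\,g^tP^{-1}g=\lambda\|x-x_{\rm opt}\|_P^2. \tag{3}
$$
Thoppe et al. (2014) obtain (3) by differentiating the ratio of the two quadratic forms.

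The rate is also contained in the earlier work of Griebel and Oswald (2012) on greedy Schwarz methods, which gives the shortest earlier proof we know. There (3) appears as the lower spectral bound for the additive Schwarz operator. In our setting, this operator is the sum of the $P$-orthogonal projections onto the blocks.

Leventhal and Lewis (2010), Gower et al. (2019), and Frommer and Szyld (2022) follow the same plan for related methods. For general smooth objectives, a Polyak–Łojasiewicz inequality takes the place of (3); see Karimi et al. (2016) and Nutini et al. (2017).

### 2.2. Proofs via a Separable Model

Richtárik and Takáč (2014) study randomized block descent for composite convex functions. They bound the expected objective using the minimum of a block separable model. They then restrict the model to the segment from the iterate to the optimum, apply strong convexity, and optimize the position on that segment.

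Jiang et al. (2025) extend this approach to general space decompositions. For our problem, their Lemma 2.5, Theorem 2.6, Lemma 3.3 and Theorem 3.12 together give the factor $1-\lambda/m$ in expectation.

### 2.3. What Is Borrowed and What Is Removed

Comparing the best block with the average block is standard. Testing a damped move toward the optimum is the idea of the works in Section 2.2, and our proof is a streamlined quadratic form of that idea.

The simplification comes from fixing the damping at $\lambda$ and comparing increments of $f$ itself. The increments of the $m$ one-block moves add up to $\lambda$ times the increment of the full move, except that $\lambda B$ replaces $P$ in the quadratic term. The comparison therefore reduces to the inequality $\lambda B\preceq P$ that characterizes $\lambda$.

Every proof must describe one step of the method and must turn the eigenvalue $\lambda$ into an inequality. Table 1 lists what else each approach involves. The residual proofs are already short, so the saving over them is in ingredients more than in length.

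**Table 1.** Comparison of the proofs.

| Approach | Auxiliary objects | Link between progress and error |
|---|---|---|
| Thoppe et al. | Quadratic forms in $B^{-1}$ and $P^{-1}$ | Residual bound (3), from the stationary points of their ratio |
| Griebel and Oswald | Subspace solution operators and their sum | Residual bound (3), from the spectrum of that sum |
| Richtárik and Takáč; Jiang et al. | A separable model and its minimizer | Strong convexity, then optimization of a step length |
| This paper | The vectors $\lambda v^{(i)}$ | $\lambda B\preceq P$, applied directly |

## 3. The GBCD Method

For $i=1,\dots,m$, let $\mathbb I_{\pi_i}$ consist of the rows of the identity matrix indexed by $\pi_i$, and write $g_{\pi_i}=\mathbb I_{\pi_i}g$.

> **Algorithm 1 (GBCD).** Start from any $x_0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. Set $g=Px_k-q$ and $\beta_i=g_{\pi_i}^tP_{\pi_i\pi_i}^{-1}g_{\pi_i}$ for $i=1,\dots,m$.
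> 2. Choose any index $j$ that maximizes $\beta_j$.
> 3. Set $x_{k+1}=x_k-\mathbb I_{\pi_j}^tP_{\pi_j\pi_j}^{-1}g_{\pi_j}$.

Thoppe et al. update $g$ recursively, which produces the same iterates. They also limit the block sizes to save time and memory. We need no such limit.

Fix an iteration $k$. A move $u$ changes the objective by
$$
D(u):=f(x_k+u)-f(x_k)=g^tu+\tfrac12u^tPu. \tag{4}
$$
The following lemma confirms that the algorithm makes the best one-block move, as it was designed to.

**Lemma 1.** *If $u$ vanishes outside a single block, then $D(x_{k+1}-x_k)\le D(u)$.*

*Proof.* Write $u=\mathbb I_{\pi_i}^th$. Completing the square gives
$$
2D(u)=\big\|h+P_{\pi_i\pi_i}^{-1}g_{\pi_i}\big\|_{P_{\pi_i\pi_i}}^2-\beta_i .
$$
The move of Algorithm 1 makes the first term zero and $\beta_i$ as large as possible. ∎

## 4. Performance Analysis of the GBCD Method

The convergence rate $\mathcal C(\Pi)$ is the supremum of the ratios $\|x_{k+1}-x_{\rm opt}\|_P^2/\|x_k-x_{\rm opt}\|_P^2$ over all $k$ with $x_k\neq x_{\rm opt}$. To bound it, we first record the usual Rayleigh inequality for $\lambda$.

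**Fact 1.** *The eigenvalues of $PB^{-1}$ are real, $0<\lambda\le1$, and $\lambda\,v^tBv\le v^tPv$ for all $v\in\mathbb R^n$.*

*Proof.* The matrix $PB^{-1}$ is similar to the symmetric positive definite matrix $S=B^{-1/2}PB^{-1/2}$, so its eigenvalues are real and positive. Putting $w=B^{1/2}v$ in $\lambda\,w^tw\le w^tSw$ gives the inequality. A nonzero $v$ supported on one block has $v^tBv=v^tPv$, so $\lambda\le1$. ∎

**Theorem 1** (Thoppe et al. 2014). *For every partition $\Pi$, every starting point $x_0$ and every $k\ge0$, the iterates of Algorithm 1 satisfy*
$$
\|x_{k+1}-x_{\rm opt}\|_P^2\le\Big(1-\frac{\lambda}{m}\Big)\|x_k-x_{\rm opt}\|_P^2. \tag{5}
$$
*Consequently $x_k\to x_{\rm opt}$ and $\mathcal C(\Pi)\le1-\frac1m\lambda_{\min}(P_\Pi B_\Pi^{-1})$.*

*Proof.* Let $v=x_{\rm opt}-x_k$. By Lemma 1, then (2) and (4), and then Fact 1,
$$
m\,D(x_{k+1}-x_k)\ \le\ \sum_{i=1}^mD\big(\lambda v^{(i)}\big)\ =\ \lambda\Big(g^tv+\tfrac12\lambda\,v^tBv\Big)\ \le\ \lambda\,D(v). \tag{6}
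$$
The two ends of (6) say that
$$
f(x_{k+1})-f(x_k)\le-\frac\lambda m\big(f(x_k)-f(x_{\rm opt})\big).
$$
By (1), this is (5). Convergence follows because $0\le1-\lambda/m<1$. ∎

The chain (6) also explains the form of the rate. Consider two random moves from $x_k$. The first picks a block uniformly and moves it a fraction $\lambda$ of the way to its value at $x_{\rm opt}$. The second jumps to $x_{\rm opt}$ with probability $\lambda/m$ and otherwise stays put.

Both moves have mean $\lambda v/m$. By Fact 1, the mean squared $P$-norm of the first is at most that of the second, so on average the first is at least as good for the quadratic $f$. The greedy move is at least as good as the first, while the second multiplies the expected squared error by exactly $1-\lambda/m$.

## 5. Sharpness and Blockwise Constraints

Theorem 1 does not depend on this section.

### 5.1. Sharpness

Let $m\ge2$ and $0<\mu\le1$. Take $n=m$ with singleton blocks, and let $P$ have diagonal entries $1$ and all other entries $-(1-\mu)/(m-1)$. The all-ones vector $\mathbf 1$ is an eigenvector with eigenvalue $\mu$, and the remaining eigenvalues equal $1+(1-\mu)/(m-1)$. Since $B$ is the identity, $\lambda=\mu$.

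Start from $x_0=x_{\rm opt}+\mathbf 1$. Then $\|x_0-x_{\rm opt}\|_P^2=m\lambda$ and every $\beta_i$ equals $\lambda^2$. By (1) and the identity in the proof of Lemma 1, the first step lowers the squared error by $\lambda^2$. Thus (5) is an equality at $k=0$, and $\mathcal C(\Pi)=1-\lambda/m$.

### 5.2. Blockwise Constraints

Under constraints, the decrease in $f$ available from block $i$ need not be $\beta_i/2$, so the residual proofs lose their starting formula. The chain (6) needs only that the moves $\lambda v^{(i)}$ be feasible. The resulting rate is known for random block selection (Jiang et al. 2025, Theorem 3.12). We include it to show that it needs no further estimate.

**Corollary 1.** *Let $X$ be a product of nonempty closed convex sets, one for each block, and let $z$ minimize $f$ on $X$. Let $x_k\in X$, and let $x_{k+1}$ minimize $f$ over the points of $X$ that differ from $x_k$ in at most one block. Then*
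$$
f(x_{k+1})-f(z)\le\Big(1-\frac\lambda m\Big)\big(f(x_k)-f(z)\big).
$$

*Proof.* Put $v=z-x_k$. Since $0<\lambda\le1$ and each factor of $X$ is convex, every point $x_k+\lambda v^{(i)}$ lies in $X$. The first inequality of (6) therefore holds by the choice of $x_{k+1}$. The rest of (6) holds for every $v$. Its two ends give the claim. ∎

## 6. Conclusion

The convergence theorem for GBCD follows from two comparisons. The greedy move is at least as good as each of $m$ damped one-block moves. The gains of those moves add up to at least $\lambda$ times the gain of the full move to the optimum. Neither comparison requires a residual bound, a projection operator or a model function, and together they give the sharp factor $1-\lambda/m$.
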